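\documentclass[11pt]{article}
\usepackage{amsfonts,amssymb,amsmath,theorem}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
{\theorembodyfont{\rmfamily}
\newtheorem{definition}[theo]{Definition}}
\newenvironment{proof}{\noindent\textit{Proof.}}{\hfill$\square$\bigskip}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\G}{\mathcal{G}}

\begin{document}

\title{On ordinal characterizations of egalitarian values for cooperative games with level structures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Four egalitarian values for games with level structures have been characterized by efficiency, additivity, a symmetry property and a property on special players. We replace additivity and symmetry by weaker properties that involve only signs of payoff differences. For three of the values this works on every level structure. For the remaining one it works if and only if the level just below the grand coalition does not consist of exactly two unions. We then drop the special players too, and find all efficient, Borel measurable values that vanish on the null game and satisfy the two main sign properties. Wherever a union splits into three or more parts, such a value is a linear rule expressed in a possibly nonlinear payoff scale. Finally, efficiency, homogeneity and the two sign properties imply additivity if and only if no union splits into exactly two parts.
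\end{abstract}

\section{Introduction}

Agents who share a cost may agree on comparisons more readily than on amounts. They may accept that a change affecting two of them alike should not help one and harm the other, and that it should not alter which of the two pays more. Additivity asks for much more, since it prescribes exact payoffs in one problem from those in two others. It is natural to ask how much of the theory of egalitarian sharing can be built on comparisons alone.

Van den Brink (2007) characterizes the equal division value through nullifying players, and Casajus and Huettner (2014) characterize the equal surplus division value of Driessen and Funaki (1991) through dummifying players. Alonso-Meijide et al.\ (2020) adapt both values to a priori unions, and Hu and Li (2021) adapt the second to level structures (Owen, 1977; Winter, 1989). Our starting point is Alonso-Meijide et al.\ (2024), who characterize four values for level games, called LED, LESD$^1$, LESD$^2$ and LESD$^3$. Each of their theorems uses efficiency, additivity, a symmetry property and a property on special players.

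Additivity and symmetry together imply the fairness property of van den Brink (2001), which is equivalent to the differential marginality of Casajus (2011). Properties of this kind have been used to characterize the Owen value (Casajus, 2010; He et al., 2025) and, in games without unions, the two egalitarian values (Cui et al., 2024). The last paper also gives conditions under which differential marginality implies additivity. These properties still equate amounts of money. The work closest to ours is Casajus and Yokote (2017), who keep only the signs of the payoff changes and characterize the Shapley value for three or more players. Sign properties for weighted division values are studied in Li et al.\ (2021).

This paper makes two contributions. First, we strengthen the four theorems of Alonso-Meijide et al.\ (2024). We keep their efficiency and their properties on special players, and replace additivity and symmetry by sign properties. For LED, LESD$^2$ and LESD$^3$ one sign property suffices on every level structure. For LESD$^1$ two suffice, unless the level just below the grand coalition has exactly two unions. In that case uniqueness fails, and it is restored by requiring fairness for that single pair.

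Second, we determine what the sign properties imply when nothing is assumed about special players. We describe every efficient, Borel measurable value that vanishes on the null game and satisfies both of them. In each union with at least three parts, payoff differences measured in a suitable scale must be linear in the game. As a consequence, if no union has exactly two parts, an efficient and homogeneous value with the two sign properties is linear, with no measurability assumed. To our knowledge this description is new even for games without unions. There it contains the efficient, linear and symmetric values described by Ruiz et al.\ (1998).

Section~\ref{Sec:exa} illustrates the sign properties in a cost sharing problem. Section~\ref{Sec:mod} fixes the model. Section~\ref{Sec:axi} contains the four characterizations, Section~\ref{Sec:all} describes the whole class, and Section~\ref{Sec:con} closes with some open questions.

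\section{An example}\label{Sec:exa}

Four farms hire a company to maintain their irrigation channels. Farms 1 and 2 belong to one village, farm 3 to a second village and farm 4 to a third. Separate contracts would cost the villages 180, 140 and 100 euros a month, while a joint contract costs 270. The bill is split among the villages, and the share of the first village is then halved between its farms. Here are three proposals for the first step.

\begin{itemize}
\item The villages pay equal amounts, 90 euros each.
\item The villages make equal savings with respect to their separate contracts. Each saves 50 euros, so they pay 130, 90 and 50.
\item The villages make equal savings, but large bills are considered a special hardship and every euro paid above 100 is counted twice. A payment $t$ thus counts as $h(t)=t+\max\{0,t-100\}$. The villages pay 118, 96 and 56, because
$$180-h(118)=140-h(96)=100-h(56)=44.$$
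\end{itemize}

Suppose that the company lowers the price of the joint contract to 240 euros and leaves all other prices as they were. Table~\ref{table1} gives the payments of the farms in both situations.

\begin{table}[htbp]
\begin{center}
\begin{tabular}{|c|c|c|}
\hline
 & Joint price 270 & Joint price 240\\ \hline
Proposal 1 & $(45,45,90,90)$ & $(40,40,80,80)$\\ \hline
Proposal 2 & $(65,65,90,50)$ & $(60,60,80,40)$\\ \hline
Proposal 3 & $(59,59,96,56)$ & $(56,56,84,44)$\\ \hline
\end{tabular}
\end{center}
\caption{Payments before and after the discount}
\label{table1}
\end{table}

The discount treats the villages alike, so efficiency, additivity and symmetry would give each of them a reduction of exactly 10 euros. The third proposal gives reductions of 6, 12 and 12. It does respect two weaker demands: the three bills move in the same direction, and their ranking does not change. Section~\ref{Sec:axi} shows that these demands are enough to single out the first two proposals, once the corresponding properties on special players are added. Section~\ref{Sec:all} shows that a change of scale, as in the third proposal, is essentially the only nonlinearity they allow among three villages.

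\section{Level games and four egalitarian values}\label{Sec:mod}

Let $N$ be a finite set of at least two players. A game is a function $v:2^N\to\R$ with $v(\emptyset)=0$, and $\G$ is the vector space of all games. A game is additive if $v(S)=\sum_{i\in S}v(i)$ for all $S$. We write $\G^0$ for the subspace of games with $v(i)=0$ for all $i$. Player $i$ is nullifying if $v(S)=0$ whenever $i\in S$, and dummifying if $v(S)=\sum_{j\in S}v(j)$ whenever $i\in S$.

A level structure $\mathcal{L}=\{\C_0,\ldots,\C_{k+1}\}$, with $k\geq0$, is a sequence of partitions of $N$, each refining the next, where $\C_0$ consists of the singletons and $\C_{k+1}=\{N\}$. The elements of $\C_l$ are the unions of level $l$, and $C_l(i)$ is the one containing $i$. The quotient game $v^l$ assigns to $T\subseteq\C_l$ the worth $v(\bigcup_{C\in T}C)$. We often identify $T$ with the coalition $\bigcup_{C\in T}C$.

All our properties compare games with the same players and level structure. So we fix $N$ and $\mathcal L$, and a value is a map $g:\G\to\R^N$. We write $g_C(v)=\sum_{i\in C}g_i(v)$, and $\bar g_C(v)=g_C(v)-\sum_{i\in C}v(i)$ for the net payoff of $C$. A value is efficient if $g_N(v)=v(N)$ for all $v$.

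For $B\in\C_{l+1}$, let $\lfloor B\rfloor$ be the set of unions of level $l$ contained in $B$. If it has at least two members, we call it a \emph{family} of level $l$, and two distinct members are \emph{siblings}. Members of a family are denoted by $a,b,c,e$. Working down from $N$, one sees that an efficient value is determined by the differences $g_a-g_b$ between siblings.

\begin{definition}
(Alonso-Meijide et al., 2024; LESD$^2$ is due to Hu and Li, 2021.) Let $\pi_l(i)=\prod_{m=1}^{l}|\lfloor C_m(i)\rfloor|$ and $\rho_l(i)=v(C_l(i))-\sum_{C\in\lfloor C_l(i)\rfloor}v(C)$. Then
\begin{align*}
LED_i(v)&=\frac{v(N)}{\pi_{k+1}(i)}, &
LESD^1_i(v)&=\frac{v(C_k(i))}{\pi_k(i)}+\frac{\rho_{k+1}(i)}{\pi_{k+1}(i)},\\
LESD^2_i(v)&=v(i)+\sum_{l=1}^{k+1}\frac{\rho_l(i)}{\pi_l(i)}, &
LESD^3_i(v)&=v(i)+\frac{v(N)-\sum_{j\in N}v(j)}{\pi_{k+1}(i)}.
\end{align*}
\end{definition}

For $C=C_l(i)$, induction on $l$ gives $\sum_{j\in C}1/\pi_l(j)=1$ and $LESD^2_C(v)=v(C)+\sum_{m>l}\rho_m(i)\pi_l(i)/\pi_m(i)$. Hence the four values are the efficient values with the following differences between siblings.
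\begin{itemize}
\item LED: $g_a=g_b$ at every level.
\item LESD$^1$: $g_a-g_b=v(a)-v(b)$ at level $k$, and $g_a=g_b$ at lower levels.
\item LESD$^2$: $g_a-g_b=v(a)-v(b)$ at every level.
\item LESD$^3$: $\bar g_a=\bar g_b$ at every level.
\end{itemize}

Two more notions will be needed. For siblings $a,b$ of level $l$, let $D_{ab}$ be the space of real functions on the subsets of $\C_l\setminus\{a,b\}$, and define $\Delta_{ab}v\in D_{ab}$ by
$$\Delta_{ab}v(T)=v^l(T\cup\{a\})-v^l(T\cup\{b\}).$$
Thus $a$ and $b$ are indistinguishable in $v^l$ exactly when $\Delta_{ab}v=0$. Given the ordered pair $(a,b)$ and $d\in D_{ab}$, let $w_d$ be the game in which each coalition $T\cup\{a\}$, with $T\subseteq\C_l\setminus\{a,b\}$, is worth $d(T)$ and all other coalitions are worth zero. Then $\Delta_{ab}w_d=d$, the players of $b$ are nullifying in $w_d$, and $(w_d)^{m}=0$ for all $m>l$.

A subset of $\R^q$ is a \emph{chain} if, of any two distinct points in it, one is strictly larger in every coordinate. A chain is \emph{full} if the sum of the coordinates takes every real value on it. We use three elementary facts.
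\begin{itemize}
\item[(C1)] A chain that contains a full chain coincides with it, since the sum is injective on a chain.
\item[(C2)] On a full chain, each coordinate is a strictly increasing, 1-Lipschitz function of the sum. So a full chain is closed, and in $\R^2$ it is the graph of an increasing homeomorphism between open intervals.
\item[(C3)] A full chain remains full if we delete a coordinate that always lies between the smallest and the largest of the other coordinates. Indeed, the remaining coordinates are continuous and increasing, the largest tends to $+\infty$ at one end, and the smallest tends to $-\infty$ at the other.
\end{itemize}

\section{Axiomatic characterizations}\label{Sec:axi}

In the present notation, a value satisfies symmetry among unions on each level if $g_a(v)=g_b(v)$ whenever $a,b$ are siblings with $\Delta_{ab}v=0$. We call this property symmetry. Weak symmetry asks the same only for $v\in\G^0$. If $g$ is additive and symmetric, applying symmetry to $v-w$ gives the fairness equation
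\begin{equation}\label{fair}
g_a(v)-g_a(w)=g_b(v)-g_b(w)\quad\text{whenever }\Delta_{ab}v=\Delta_{ab}w.
\end{equation}
The next two properties keep only signs from (\ref{fair}). Both concern a change of the game that treats two siblings alike. The first, which is the level version of the property of Casajus and Yokote (2017), says that their payoffs move in the same direction. The second says that their ranking stays the same.

\bigskip\noindent\textbf{Weak differential marginality.} For all siblings $a,b$ and all games $v,w$ with $\Delta_{ab}v=\Delta_{ab}w$,
$$\sgn\big(g_a(v)-g_a(w)\big)=\sgn\big(g_b(v)-g_b(w)\big).$$

\noindent\textbf{Rank preservation.} For all siblings $a,b$ and all games $v,w$ with $\Delta_{ab}v=\Delta_{ab}w$,
$$\sgn\big(g_a(v)-g_b(v)\big)=\sgn\big(g_a(w)-g_b(w)\big).$$

Both follow from (\ref{fair}). Even together and with efficiency they imply neither (\ref{fair}) nor additivity, as Section~\ref{Sec:all} will show. Weak differential marginality says precisely that each set
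$$R_{ab}(d)=\{(g_a(v),g_b(v)):\Delta_{ab}v=d\},\qquad d\in D_{ab},$$
is a chain. Rank preservation and $g(0)=0$ imply symmetry.

The four properties on special players used below are those of Alonso-Meijide et al.\ (2024), unchanged.

\bigskip\noindent\textbf{Nullifying player property.} If $i$ is nullifying in $v$, then $g_i(v)=0$.

\bigskip
The two lemmas of this section are proved by induction on the number of nonzero coefficients of a game, a technique that goes back to Young (1985) and van den Brink (2001).

\begin{lemma}\label{lem1}
Let $\mathcal H$ be $\G$ or $\G^0$. Let $g:\mathcal H\to\R^N$ satisfy efficiency and rank preservation on $\mathcal H$, with $g(0)=0$. Let $a,b$ be siblings with $|a|\geq|b|$ such that $g_b(w_d)=0$ for every $d\in D_{ab}$ with $w_d\in\mathcal H$. Then $g_a(v)=g_b(v)$ for all $v\in\mathcal H$.
\end{lemma}
\begin{proof}
Let $A=\lfloor B\rfloor$ be the family of $a$ and $b$, of level $l$, and let $w_d\in\mathcal H$. Since $(w_d)^m=0$ for $m>l$, efficiency and symmetry give $g_B(w_d)=0$. We show that $g_c(w_d)=0$ for all $c\in A$, by induction on the number of nonzero entries of $d$.

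This is true for $d=0$. Otherwise choose $T$ with $d(T)\neq0$, and obtain $d'$ by setting this entry to zero. If $c,e\in A$ are both inside or both outside $T\cup\{a\}$, then $\Delta_{ce}w_d=\Delta_{ce}w_{d'}$. So $g_c(w_d)=g_e(w_d)$, by rank preservation and the induction hypothesis. The members of $A$ outside $T\cup\{a\}$ therefore receive the same as $b$, namely zero. Those inside receive equal amounts that add up to zero. This completes the induction.

Now take $v\in\mathcal H$ and $d=\Delta_{ab}v$. Then $w_d\in\mathcal H$. Indeed, the only one-player coalition that can have nonzero worth in $w_d$ is $a$; and if $|a|=1$ and $v\in\G^0$, then $|b|=1$ and $d(\emptyset)=0$. Rank preservation applied to $v$ and $w_d$ gives $g_a(v)=g_b(v)$.
\end{proof}

\begin{theo}\label{thLED}
On every level structure, LED is the only value satisfying efficiency, rank preservation and the nullifying player property.
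\end{theo}
\begin{proof}
LED has the three properties, because it pays siblings equally and a nullifying player forces $v(N)=0$. Conversely, the nullifying player property gives $g(0)=0$ and $g_b(w_d)=0$ for all siblings $a,b$ and $d\in D_{ab}$. By Lemma~\ref{lem1}, siblings always receive equal amounts, so $g=LED$.
\end{proof}

The next two values require an argument for the equal division of a surplus. Given a family $A=\lfloor B\rfloor$ and $z\in\R^A$, let $u_z$ be the additive game with $u_z(i)=z_c/|c|$ for $i\in c\in A$, and $u_z(i)=0$ for $i\notin B$. For distinct $a,b\in A$, an \emph{$(a,b)$-test game} is a game
$$v=w_d+u_z,\qquad d\in D_{ab},\quad d(\emptyset)=0,\quad z\in\R^A.$$
A coalition with nonzero worth in this $w_d$ strictly contains $a$ and is disjoint from $b$, whereas a union that strictly contains $a$ contains $B$. So $v$ agrees with $u_z$ on all unions of all levels, and on all coalitions that meet $b$. It follows that, in an $(a,b)$-test game,
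\begin{equation}\label{test}
C_m(i)\text{ is dummifying in }v^m\text{ for all }i\in b\text{ and }m\in\{0,\ldots,k\}.
\end{equation}

\begin{lemma}\label{lem2}
Let $g$ satisfy weak differential marginality, and let $A=\lfloor B\rfloor$ be a family such that $g_B(v)=\sum_{c\in A}z_c$ in all its test games. Assume one of the following.
\begin{itemize}
\item[(i)] For all distinct $a,b\in A$, $g_b(v)=z_b$ in every $(a,b)$-test game.
\item[(ii)] $|A|\geq3$ and, for all distinct $a,b\in A$, $g_b(v)=0$ in every $(a,b)$-test game with $z_b=0$.
\end{itemize}
Then $g_a(v)-g_b(v)=v(a)-v(b)$ for all $a,b\in A$ and $v\in\G$.
\end{lemma}
\begin{proof}
Every element of $D_{ab}$ has the form $d+\delta$, where $d(\emptyset)=0$ and $\delta$ is a constant. We prove that $R_{ab}(d+\delta)$ is the line $\{(r,t):r-t=\delta\}$, which gives the conclusion. We use induction on the number $j$ of nonzero entries of $d$, for all ordered pairs and all $\delta$ at once. By (C1) it is enough to show that $R_{ab}(d+\delta)$ contains the line.

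Take $(z_a,z_b)$ on the line, put $z_c=0$ for the other $c\in A$, and let $v=w_d+u_z$. Then $\Delta_{ab}v=d+\delta$. The numbers $\varepsilon_c=g_c(v)-z_c$, $c\in A$, add up to zero, and we have to show that they vanish. For distinct $c,e\in A$ we have $\Delta_{ce}v=\Delta_{ce}w_d+(z_c-z_e)$, where $\Delta_{ce}w_d$ vanishes at $\emptyset$ and has at most $j$ nonzero entries.

Suppose first that (i) holds, or that (ii) holds and $z_b=0$.
\begin{itemize}
\item If $j=0$, then $v=u_z$ is an $(a,c)$-test game for every $c\neq a$. So $\varepsilon_c=0$ for $c\neq a$, and hence $\varepsilon=0$.
\item If $j\geq1$, choose $T$ with $d(T)\neq0$. When $c,e$ are both inside or both outside $T\cup\{a\}$, the function $\Delta_{ce}w_d$ has fewer than $j$ nonzero entries, and the induction hypothesis gives $\varepsilon_c=\varepsilon_e$. Since $\varepsilon_b=0$ by assumption, $\varepsilon=0$.
\end{itemize}
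This settles case (i). In case (ii) it shows that $(\delta,0)\in R_{ab}(d+\delta)$ for every ordered pair, every $\delta$, and every $d$ that vanishes at $\emptyset$ and has at most $j$ nonzero entries.

Finally, assume (ii) and let $z_b$ be arbitrary. Take $e\in\{a,b\}$ and $c\in A\setminus\{a,b\}$. By what we have just shown, the chain $R_{ec}(\Delta_{ec}v)$ contains $(z_e,0)=(z_e,z_c)$. It also contains $(g_e(v),g_c(v))$, so $\sgn\varepsilon_e=\sgn\varepsilon_c$. As $|A|\geq3$, all coordinates of $\varepsilon$ have the same sign, and therefore $\varepsilon=0$.
\end{proof}

\noindent\textbf{Dummifying level/nullifying player property.} If $C_k(i)$ is dummifying in $v^k$ and $i$ is nullifying in the restriction of $v$ to $C_k(i)$, then $g_i(v)=0$.

\begin{theo}\label{th1}
LESD$^1$ satisfies efficiency, weak differential marginality, rank preservation and the dummifying level/nullifying player property. It is the only such value if and only if $|\C_k|\neq2$. If $\C_k=\{a,b\}$, it is the only such value that also satisfies (\ref{fair}) for the pair $a,b$.
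\end{theo}
\begin{proof}
LESD$^1$ is efficient and satisfies (\ref{fair}). The hypothesis of the last property gives $v(C_k(i))=0$ and $\rho_{k+1}(i)=0$, so that property holds as well.

Let $g$ have the four properties. The last one gives $g(0)=0$. For siblings $a,b$ of level $l<k$ it also gives $g_b(w_d)=0$, because $(w_d)^k=0$. By Lemma~\ref{lem1}, siblings below level $k$ receive equal amounts. If $|\C_k|=1$, this proves that $g=LESD^1$.

Otherwise $\C_k$ is a family. In its test games, efficiency gives $g_N(v)=\sum_c z_c$. In an $(a,b)$-test game with $z_b=0$, all subsets of $b$ are worth zero, so (\ref{test}) and the last property give $g_b(v)=0$. If $|\C_k|\geq3$, Lemma~\ref{lem2}(ii) yields $g=LESD^1$. If $\C_k=\{a,b\}$ and (\ref{fair}) holds for this pair, compare an arbitrary $v$ with $u_z$, where $z_a=v(a)-v(b)$ and $z_b=0$. We obtain $g_a(v)-g_b(v)=v(a)-v(b)$, and again $g=LESD^1$.

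It remains to exhibit a second value when $\C_k=\{a,b\}$. Put
\begin{equation}\label{F0}
F_0(\delta,s)=\delta+\tfrac12\sgn(\delta)\max\{0,|\delta|-|s|\}.
\end{equation}
Let $g$ be the efficient value with $g_a(v)-g_b(v)=F_0(v(a)-v(b),v(N))$ that pays siblings of lower levels equally. The sign of $F_0(\delta,s)$ is that of $\delta$, and both payoffs $(s\pm F_0(\delta,s))/2$ increase strictly with $s$. So $g$ has the two sign properties. If one of $a,b$ is dummifying in $v^k$ and has worth zero, then $|v(N)|=|v(a)-v(b)|$ and $g(v)=LESD^1(v)$. So $g$ has the last property too. But $F_0(1,0)\neq1$, and thus $g\neq LESD^1$.
\end{proof}

For the value of Hu and Li (2021), weak differential marginality is enough by itself, and families with two members cause no exception.

\bigskip\noindent\textbf{Dummifying unions for a player property.} If $C_l(i)$ is dummifying in $v^l$ for every $l\in\{0,\ldots,k\}$, then $g_i(v)=v(i)$.

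\begin{theo}\label{th2}
On every level structure, LESD$^2$ is the only value satisfying efficiency, weak differential marginality and the dummifying unions for a player property.
\end{theo}
\begin{proof}
LESD$^2$ is efficient and satisfies (\ref{fair}). It has the last property because its hypothesis gives $\rho_l(i)=0$ for all $l$.

Let $g$ have the three properties. We prove that $g_a(v)-g_b(v)=v(a)-v(b)$ for all siblings, by downward induction on their level $l$. Let $A=\lfloor B\rfloor$ be a family of level $l$ and let $v=w_d+u_z$ be an $(a,b)$-test game. Since $v$ agrees with the additive game $u_z$ on all unions, efficiency and the induction hypothesis give $g_C(v)=u_z(C)$ for every union $C$ of level greater than $l$. In particular $g_B(v)=\sum_cz_c$. By (\ref{test}), $g_i(v)=v(i)=u_z(i)$ for all $i\in b$, so $g_b(v)=z_b$. Lemma~\ref{lem2}(i) completes the induction.
\end{proof}

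The proof of the corresponding theorem in Alonso-Meijide et al.\ (2024) treats the players outside a union as dummifying in the unanimity game of that union. They are not dummifying when the union has two or more players. Theorem~\ref{th2} does not use that step, and confirms their statement.

The last value is only weakly symmetric, so we compare net payoffs. The following property is a consequence of additivity and weak symmetry, because these give (\ref{fair}) whenever $v-w\in\G^0$.

\bigskip\noindent\textbf{Net rank preservation.} For all siblings $a,b$ and all games $v,w$ with $v-w\in\G^0$ and $\Delta_{ab}v=\Delta_{ab}w$,
$$\sgn\big(\bar g_a(v)-\bar g_b(v)\big)=\sgn\big(\bar g_a(w)-\bar g_b(w)\big).$$

\noindent\textbf{Dummifying player property.} If $i$ is dummifying in $v$, then $g_i(v)=v(i)$.

\begin{theo}\label{th3}
On every level structure, LESD$^3$ is the only value satisfying efficiency, net rank preservation and the dummifying player property.
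\end{theo}
\begin{proof}
LESD$^3$ has the three properties, because it gives siblings equal net payoffs and a dummifying player forces $v(N)=\sum_jv(j)$. Conversely, let $g$ have them. Fix an additive game $u$ and define $f_i(w)=g_i(w+u)-u(i)$ for $w\in\G^0$. Then $f$ satisfies efficiency and rank preservation on $\G^0$. A player who is nullifying in $w\in\G^0$ is dummifying in $w+u$, and so receives zero under $f$. By Lemma~\ref{lem1} with $\mathcal H=\G^0$, we have $f_a=f_b$ for all siblings. Every game has the form $w+u$, so $\bar g_a=\bar g_b$ and $g=LESD^3$.
\end{proof}

The sign properties in Theorems~\ref{thLED} and~\ref{th2} cannot be interchanged. Any value $g_i(v)=\omega_iv(N)$, with positive weights adding up to one, satisfies efficiency, weak differential marginality and the nullifying player property. In the other direction, consider the efficient value defined by $g_a(v)^3-g_b(v)^3=v(a)^3-v(b)^3$ for siblings. It differs from LESD$^2$ and satisfies rank preservation. It also satisfies the dummifying unions for a player property: if all $\rho_l(i)$ vanish, then each $C_l(i)$ receives its own worth, by downward induction on $l$.

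\section{The values satisfying both sign properties}\label{Sec:all}

We now assume nothing about special players, except that $g(0)=0$. The main theorem of this section turns the two sign properties into an exact equation. It is stated in terms of the following objects.

\begin{definition}
Let $A$ be a family of level $l$.
\begin{itemize}
\item A \emph{score} for $A$ is given by real weights $\lambda(Q,j)$, for $Q\subseteq\C_l\setminus A$ and $1\leq j\leq|A|-1$. It assigns to each $a\in A$ the number
$$\psi_a(v)=\sum_{Q\subseteq\C_l\setminus A}\ \sum_{S\subsetneq A:\,a\in S}\lambda(Q,|S|)\,v^l(Q\cup S).$$
\item A \emph{scale} is a continuous, strictly increasing function $h:\R\to\R$ with $h(0)=0$ that is unbounded on at least one side.
\item If $A=\{a,b\}$, a \emph{gap function} is a Borel function $F:D_{ab}\times\R\to\R$ such that $F(0,s)=0$, the sign of $F(d,s)$ does not depend on $s$, and $|F(d,s)-F(d,s')|<|s-s'|$ for $s\neq s'$.
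\end{itemize}
\end{definition}

\begin{theo}\label{main}
An efficient value $g$ is Borel measurable and satisfies $g(0)=0$, weak differential marginality and rank preservation if and only if the following holds for every family $A=\lfloor B\rfloor$.
\begin{itemize}
\item[(i)] If $|A|\geq3$, there are a scale $h$ and a score $\psi$ such that
\begin{equation}\label{rep}
h(g_a(v))-h(g_b(v))=\psi_a(v)-\psi_b(v)\quad\text{for all }a,b\in A\text{ and }v\in\G.
\end{equation}
\item[(ii)] If $A=\{a,b\}$, there is a gap function $F$ such that $g_a(v)-g_b(v)=F(\Delta_{ab}v,g_B(v))$ for all $v\in\G$.
\end{itemize}
These data can be chosen freely for each family, and every choice defines exactly one efficient value.
\end{theo}

Equation (\ref{rep}) resembles the equal sacrifice rules of Young (1988), and the passage from comparisons to a scale follows the tradition of measurement theory (Krantz et al., 1971). We use two classical results. H\"older's theorem states that an Archimedean totally ordered group is order-isomorphic to a subgroup of $(\R,+)$; see Krantz et al.\ (1971). An additive function $\R^q\to\R$ is linear if it is measurable, and in particular if $q=1$ and it is monotone; see Kuczma (2009).

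\bigskip
\begin{proof}
\emph{Sufficiency.} Given the data, we construct $g$ downwards from $g_N(v)=v(N)$. In case (i), the vectors satisfying (\ref{rep}) are those with coordinates $h^{-1}(\psi_a(v)+\theta)$ for a common $\theta$. Since $h(\R)$ is an unbounded open interval, the admissible $\theta$ form a nonempty open interval. On it the sum of the coordinates increases strictly and continuously from $-\infty$ to $+\infty$. So exactly one such vector adds up to $g_B(v)$. As a function of $(\psi(v),g_B(v))$ it has a closed graph, and hence it is Borel. The difference $\psi_a(v)-\psi_b(v)$ depends only on $\Delta_{ab}v$, and $h$ is strictly increasing. So both sign properties hold in $A$.

In case (ii), the payoffs are $(s\pm F(d,s))/2$, with $d=\Delta_{ab}v$ and $s=g_B(v)$. Both increase strictly with $s$, and their ranking depends only on $d$. Again both sign properties hold. In either case a zero amount in the null game is split into zeros, so $g(0)=0$.

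\medskip
\emph{Necessity.} Let $g$ have the stated properties, so that it is also symmetric. Fix a family $A=\lfloor B\rfloor$ of level $l$. For a game $v$ and $\theta\in\R$, let $v_\theta$ be the game that gives worth $\theta$ to $N$, gives worth zero to the other coalitions made up of unions of level $l+1$, and agrees with $v$ elsewhere. Then $\Delta_{ab}v_\theta=\Delta_{ab}v$ for all distinct $a,b\in A$. By efficiency and symmetry, $g_B(v_\theta)=LED_B(v_\theta)$, which is a fixed positive multiple of $\theta$. By weak differential marginality,
$$P(v)=\{(g_a(v_\theta))_{a\in A}:\theta\in\R\}$$
is therefore a full chain.

If $A=\{a,b\}$, then $R_{ab}(d)=P(w_d)$ by (C1). Define $F(d,s)=r-t$, where $(r,t)$ is the point of this chain with $r+t=s$. Then $F(d,s)$ is the value of $g_a-g_b$ at a game depending linearly on $(d,s)$, so $F$ is Borel. The other three requirements on $F$ follow from symmetry, rank preservation and the definition of a chain. This proves (ii). From now on $p=|A|\geq3$.

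\medskip
\emph{Step 1: three siblings.} For $b,c\in A$, let $\tau_{bc}$ exchange $b$ and $c$ in the argument of a set function. For distinct $a,b,c\in A$ it maps $D_{ab}$ isomorphically onto $D_{ac}$, and
\begin{equation}\label{cocycle}
\Delta_{ac}v=\tau_{bc}\Delta_{ab}v+\tau_{ab}\Delta_{bc}v.
\end{equation}
Indeed, let $U\subseteq\C_l\setminus\{a,b,c\}$, and abbreviate $v^l(U\cup\{a,b\})$ by $[ab]$, and so on. Evaluated at $U$ and at $U\cup\{b\}$, equation (\ref{cocycle}) reads
\begin{align*}
[a]-[c]&=([a]-[b])+([b]-[c]),\\
{[ab]}-[bc]&=([ac]-[bc])+([ab]-[ac]).
\end{align*}
The four parentheses can be given any values, independently for each $U$. So $\Delta_{ab}v$ and $\Delta_{bc}v$ can be prescribed arbitrarily and simultaneously.

\medskip
\emph{Step 2: the ranking.} By rank preservation, $\sgn(g_a(v)-g_b(v))=\sigma_{ab}(\Delta_{ab}v)$ for a function $\sigma_{ab}$ on $D_{ab}$, with $\sigma_{ab}(0)=0$. By Step 1,
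$$\sigma_{ac}(\tau_{bc}d+\tau_{ab}d')=\sgn(\sigma_{ab}(d)+\sigma_{bc}(d'))\quad\text{if }\sigma_{ab}(d)\sigma_{bc}(d')\geq0.$$
Taking $d'=0$ or $d=0$ gives
\begin{equation}\label{names}
\sigma_{ac}(\tau_{bc}d)=\sigma_{ab}(d),\qquad\sigma_{ac}(\tau_{ab}d')=\sigma_{bc}(d').
\end{equation}
Hence each function $\sigma=\sigma_{ac}$ satisfies
\begin{equation}\label{cone}
\sigma(d+d')=\sgn(\sigma(d)+\sigma(d'))\quad\text{if }\sigma(d)\sigma(d')\geq0.
\end{equation}
In particular $\sigma(-d)=-\sigma(d)$.

Let $c,e\in A\setminus\{a,b\}$ be distinct. Since $\tau_{eb}\tau_{ce}\tau_{bc}=\tau_{ce}$, three applications of (\ref{names}) show that $\sigma_{ab}$ is invariant under $\tau_{ce}$. But $\tau_{ce}$ sends $d-\tau_{ce}d$ to its negative. Therefore $\sigma_{ab}(d-\tau_{ce}d)=0$ for all $d\in D_{ab}$.

Let $X$ be the space of real arrays indexed by the pairs $(Q,j)$ with $Q\subseteq\C_l\setminus A$ and $1\leq j\leq p-1$. Define the linear surjection $\Sigma:D_{ab}\to X$ by
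$$\Sigma d(Q,j)=\sum_{S\subseteq A\setminus\{a,b\}:\,|S|=j-1}d(Q\cup S).$$
Subsets of the same size are linked by successive exchanges, so every element of the kernel of $\Sigma$ is a sum of elements $d-\tau_{ce}d$. (For $p=3$ the kernel is zero.) By (\ref{cone}), we can write $\sigma_{ab}(d)=\sigma(\Sigma d)$ for a function $\sigma$ on $X$ that also satisfies (\ref{cone}). Exchanges do not alter $\Sigma d$, and any ordered pair in $A$ can be reached from any other by replacing one member at a time. So (\ref{names}) shows that $\sigma$ is the same for all ordered pairs.

\medskip
\emph{Step 3: a composition law.} Fix distinct $a,b,c\in A$, and take $v$ with $\Delta_{ab}v=d$ and $\Delta_{bc}v=d'$. For each further $e\in A$ in turn, modify $v$ by subtracting
$$\Sigma\Delta_{eb}v(Q,j)\Big/\binom{p-2}{j-1}$$
from the worth of every coalition $Q\cup S$ with $e\in S\subseteq A$ and $|S|=j$, for all indices $(Q,j)$. This makes $\Sigma\Delta_{eb}v=0$, and it does not change $\Delta$ for pairs in $A\setminus\{e\}$. By Step 2, all these members $e$ now receive the same as $b$ along $P(v)$. By (C3), the projection $P'$ of $P(v)$ on the coordinates $a,b,c$ is a full chain.

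If $d'=0$, the coordinates $b$ and $c$ agree on $P'$. Then (C3) and (C1) show that $R_{ab}(d)$ is full and equals $R_{ac}(\tau_{bc}d)$. Taking $d=0$ gives in the same way $R_{bc}(d')=R_{ac}(\tau_{ab}d')$.

For general $d$ and $d'$, the set
$$\{(r,s,t):(r,s)\in R_{ab}(d),\ (s,t)\in R_{bc}(d')\}$$
is a chain containing $P'$, so it equals $P'$. By (\ref{cocycle}), its projection on the outer coordinates is contained in $R_{ac}(\tau_{bc}d+\tau_{ab}d')$. If $\sigma_{ab}(d)\sigma_{bc}(d')\geq0$, the middle coordinate lies between the outer ones, and this inclusion is an equality by (C3) and (C1).

Write $K\circ K'$ for the set of pairs $(r,t)$ such that $(r,s)\in K$ and $(s,t)\in K'$ for some $s$. We have proved that $R=R_{ac}$ and $\sigma=\sigma_{ac}$ satisfy
\begin{equation}\label{comp}
\emptyset\neq R(d)\circ R(d')\subseteq R(d+d'),\quad\text{with equality if }\sigma(d)\sigma(d')\geq0.
\end{equation}
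If $\sigma(d')=0$, the full chain $R(d')$ is the diagonal, and so $R(d+d')=R(d)$. As in Step 2, we can therefore write $R_{ab}(d)=R(\Sigma d)$. The full chains $R(x)$, $x\in X$, satisfy (\ref{comp}) and do not depend on the ordered pair. Comparing the pairs $(a,b)$ and $(b,a)$, we see that $R(-x)$ is the reflection of $R(x)$ in the diagonal.

\medskip
\emph{Step 4: the score.} If $\sigma$ is identically zero, (\ref{rep}) holds with zero weights and $h(t)=t$. Assume it is not. By (\ref{cone}), the quotient of $X$ by the subgroup $\{\sigma=0\}$ is a totally ordered group, whose positive elements are those with $\sigma=1$. We claim that it is Archimedean.

Suppose that $\sigma(x)=1$ and $\sigma(y-jx)=1$ for all integers $j\geq0$. Take $(r,t)\in R(y)$. By the equality in (\ref{comp}), there is $t_j$ with $(r,t_j)\in R(y-jx)$ and $(t_j,t)\in R(jx)$. The first condition gives $t_j<r$, and the second determines $t_j$. Since $R((j+1)x)=R(x)\circ R(jx)$, we have $(t_{j+1},t_j)\in R(x)$. So $t_j$ increases to a finite limit $t^*$, and $(t^*,t^*)$ lies in the closed set $R(x)$. This contradicts $\sigma(x)=1$.

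By H\"older's theorem, $\sigma=\sgn\lambda$ for an additive function $\lambda:X\to\R$. We may assume that $\lambda(x_0)=1$ for some $x_0$. The function $\sigma$ is Borel, because $\sigma(x)$ is the sign of $g_a-g_b$ at a game that can be chosen to depend linearly on $x$. For rational $q$ we have $\{\lambda>q\}=qx_0+\{\sigma=1\}$. Hence $\lambda$ is measurable, and so it is linear. Its coefficients are the weights of a score $\psi$ with
$$\lambda(\Sigma\Delta_{ab}v)=\psi_a(v)-\psi_b(v).$$

\medskip
\emph{Step 5: the scale.} The function $\lambda$ maps $X$ onto $\R$, and $R(x)$ depends only on $\lambda(x)$. Write $R(x)=\Gamma_{\lambda(x)}$. By (C2), $\Gamma_\mu=\{(f_\mu(t),t):t\in I_\mu\}$, where $f_\mu$ is an increasing homeomorphism from an open interval $I_\mu$ onto $I_{-\mu}$, and $f_\mu(t)-t$ has the sign of $\mu$. For $\mu>0$, fullness implies that $I_\mu$ is unbounded below and $I_{-\mu}$ is unbounded above. The equality in (\ref{comp}) gives $I_\mu\subseteq I_\nu$ when $\nu$ lies between $0$ and $\mu$. Since $\Gamma_1\circ\Gamma_1\neq\emptyset$, the intervals $I_1$ and $I_{-1}$ meet, and hence they cover $\R$.

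The set $J=\{\mu:0\in I_\mu\}$ is an interval containing $0$. Put $\varphi(\mu)=f_\mu(0)$ for $\mu\in J$. By (\ref{comp}),
\begin{equation}\label{orbit}
(\varphi(\mu),\varphi(\nu))\in\Gamma_{\mu-\nu}\quad\text{for all }\mu,\nu\in J,
\end{equation}
so $\varphi$ is strictly increasing.

We show that $\varphi(J)$ meets every nonempty open interval $O$. Shrinking $O$, we may assume that it lies in $I_1$ or in $I_{-1}$. Then $O\subseteq I_\mu$ for uncountably many $\mu$, and the open intervals $f_\mu(O)$ cannot be pairwise disjoint. So $f_\mu(t)=f_\nu(r)$ for some $r,t\in O$ and $\mu>\nu$. With $\delta=\mu-\nu$, (\ref{comp}) gives $r=f_\delta(t)>t$. There are three cases.
\begin{itemize}
\item If $t\leq0\leq r$, then $\varphi(0)=0\in O$.
\item If $0<t$, iterate $f_\delta$ starting from $0$. This map is continuous on $(-\infty,t]$ and moves every point upwards, so some iterate is at least $t$. The first such iterate is smaller than $f_\delta(t)=r$. It lies in $O$, and by (\ref{comp}) it has the form $\varphi(j\delta)$.
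\item If $r<0$, argue in the same way with $f_{-\delta}$ on $[r,\infty)$.
\end{itemize}

A monotone function on an interval whose image is dense in $\R$ has no jumps. So $\varphi$ is continuous and onto $\R$, and $h=\varphi^{-1}$ is continuous and strictly increasing, with $h(0)=0$. By (\ref{orbit}), every pair $(r,t)$ belongs to $\Gamma_{h(r)-h(t)}$. The sets $\Gamma_\mu$ are pairwise disjoint, since a point $(r,t)$ in both $\Gamma_\mu$ and $\Gamma_\nu$ gives $(r,r)\in\Gamma_{\mu-\nu}$. Therefore
\begin{equation}\label{gamma}
\Gamma_\mu=\{(r,t):h(r)-h(t)=\mu\}.
\end{equation}
No $\Gamma_\mu$ is empty, so $h$ is unbounded. Finally, $(g_a(v),g_b(v))$ belongs to $\Gamma_{\psi_a(v)-\psi_b(v)}$, which is (\ref{rep}).
\end{proof}

The third proposal of Section~\ref{Sec:exa} uses the score $\psi_a(v)=v(a)$ and a piecewise linear scale among the villages, and the zero gap function within the first village. Its threshold of 100 euros makes it depend on the monetary unit. The following property excludes such thresholds.

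\bigskip\noindent\textbf{Homogeneity.} For all $v\in\G$ and $\alpha\in\R$, $g(\alpha v)=\alpha g(v)$.

\bigskip
Our last result identifies the level structures on which additivity can be recovered from signs. It does not assume measurability.

\begin{theo}\label{lin}
\begin{itemize}
\item[(a)] Efficiency, homogeneity, weak differential marginality and rank preservation imply additivity if and only if no family has exactly two members.
\item[(b)] On every level structure, an efficient value is linear and symmetric if and only if each family $A$ has a score $\psi$ with $g_a-g_b=\psi_a-\psi_b$ for all $a,b\in A$. These values form an affine space of dimension
$$\sum_{l=0}^{k}\ \sum_{B\in\C_{l+1}}\big(|\lfloor B\rfloor|-1\big)\,2^{|\C_l|-|\lfloor B\rfloor|}.$$
\end{itemize}
\end{theo}
\begin{proof}
(a) Let $g$ have the four properties, so that $g(0)=0$, and let $A$ be a family with $|A|\geq3$. In Steps 1--5 above, measurability served only to show that $\lambda$ is linear. Now homogeneity gives $\sigma(\alpha x)=\sigma(x)$ for $\alpha>0$. So for each $x$ the additive function $\alpha\mapsto\lambda(\alpha x)$ is monotone, and hence linear. Thus $\lambda$ is linear and (\ref{rep}) holds.

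If $\sigma$ is not identically zero, homogeneity also gives $\alpha\Gamma_\mu\subseteq\Gamma_{\alpha\mu}$ for all real $\alpha$. Applying this to $(1,0)\in\Gamma_{h(1)}$ and using (\ref{gamma}), we get $h(\alpha)=\alpha h(1)$. After dividing the weights by $h(1)$, we have $g_a-g_b=\psi_a-\psi_b$. If $\sigma$ is identically zero, this holds with zero weights. When no family has two members, all differences between siblings are therefore linear, and so is $g$.

Now let $\lfloor B\rfloor=\{a,b\}$ be a family. Use in it the gap function $F_0(d(\emptyset),s)$ from (\ref{F0}), and split equally in all other families. By Theorem~\ref{main}, the resulting efficient value has both sign properties. It is homogeneous because $F_0$ is. The map $v\mapsto(v(a)-v(b),g_B(v))$ is linear and onto $\R^2$, while $F_0(1,1)+F_0(1,-1)=2\neq3=F_0(2,0)$. So the value is not additive.

(b) An efficient, linear and symmetric value has the four properties in (a), so the argument above provides a score for each family with at least three members. For a family $\{a,b\}$, the linear function $g_a-g_b$ vanishes on the kernel of $\Delta_{ab}$. Hence it has the form $\sum_Q\lambda(Q,1)\Delta_{ab}v(Q)=\psi_a(v)-\psi_b(v)$. Conversely, any choice of scores defines an efficient value that is linear and symmetric, because $\psi_a-\psi_b$ is a linear function of $\Delta_{ab}v$. This value depends affinely on the weights. It determines them, since each weight is the coefficient of some worth in $g_a-g_b$. Counting the weights gives the dimension.
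\end{proof}

For $k=0$, part (b) is the known $(|N|-1)$-parameter description of the efficient, linear and symmetric values (Ruiz et al., 1998).

\section{Concluding remarks}\label{Sec:con}

Additivity and symmetry, or weak symmetry in the last case, imply the properties that replace them in Theorems~\ref{thLED}, \ref{th1}, \ref{th2} and~\ref{th3}. So these results contain the four characterizations of Alonso-Meijide et al.\ (2024) on every level structure. They also separate the two egalitarian principles. Equal division follows from preserving the ranking of siblings, whereas equal surplus division follows from moving their payoffs in the same direction.

Some regularity is needed to obtain the representation in Theorem~\ref{main}. If $\chi:\R\to\R$ is additive and not linear, the efficient value with $g_a(v)-g_b(v)=\chi(v(a)-v(b))$ has both sign properties and is not measurable. Two questions remain open. One is to describe the efficient and symmetric values that satisfy weak differential marginality without rank preservation. The other is to find which of our results survive on smaller classes of games, such as the convex ones, since our proofs vary the worths of coalitions freely.

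\section*{References}

\begingroup
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Alonso-Meijide JM, Costa J, Garc\'{\i}a-Jurado I, Gon\c{c}alves-Dosantos JC (2020). On egalitarian values for cooperative games with a priori unions. TOP 28, 672-688.

Alonso-Meijide JM, Costa J, Garc\'{\i}a-Jurado I, Gon\c{c}alves-Dosantos JC (2024). On egalitarian values for cooperative games with level structures. arXiv:2401.16938.

Casajus A (2010). Another characterization of the Owen value without the additivity axiom. Theory and Decision 69, 523-536.

Casajus A (2011). Differential marginality, van den Brink fairness, and the Shapley value. Theory and Decision 71, 163-174.

Casajus A, Huettner F (2014). Null, nullifying, or dummifying players: The difference between the Shapley value, the equal division value, and the equal surplus division value. Economics Letters 122, 167-169.

Casajus A, Yokote K (2017). Weak differential marginality and the Shapley value. Journal of Economic Theory 167, 274-284.

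Cui Z, Shan E, Lyu W (2024). Differential marginality, inessential games and convex combinations of values. Theory and Decision 96, 463-475.

Driessen TSH, Funaki Y (1991). Coincidence of and collinearity between game theoretic solutions. OR Spektrum 13, 15-30.

He S, Shan E, Zhou H (2025). Highly mutually dependent unions and new axiomatizations of the Owen value. arXiv:2504.14230.

Hu XF, Li DF (2021). The equal surplus division value for cooperative games with a level structure. Group Decision and Negotiation 30, 1315-1341.

Krantz DH, Luce RD, Suppes P, Tversky A (1971). Foundations of Measurement, Volume I. Academic Press.

Kuczma M (2009). An Introduction to the Theory of Functional Equations and Inequalities, second edition. Birkh\"auser.

Li W, Xu G, van den Brink R (2021). Sign properties and axiomatizations of the weighted division values. Tinbergen Institute Discussion Paper 2021-104/II.

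Owen G (1977). Values of games with a priori unions. In: Mathematical Economics and Game Theory (R Henn, O Moeschlin, eds.), Springer, 76-88.

Ruiz LM, Valenciano F, Zarzuelo JM (1998). The family of least square values for transferable utility games. Games and Economic Behavior 24, 109-130.

van den Brink R (2001). An axiomatization of the Shapley value using a fairness property. International Journal of Game Theory 30, 309-319.

van den Brink R (2007). Null or nullifying players: the difference between the Shapley value and equal division solutions. Journal of Economic Theory 136, 767-775.

Winter E (1989). A value for cooperative games with levels structure of cooperation. International Journal of Game Theory 18, 227-240.

Young HP (1985). Monotonic solutions of cooperative games. International Journal of Game Theory 14, 65-72.

Young HP (1988). Distributive justice in taxation. Journal of Economic Theory 44, 321-335.

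\endgroup

\end{document}
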